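# COORDINATING STRATIFIED SIMPLE RANDOM SAMPLES AFTER RECLASSIFICATION, WITH TURNOVER WITHIN A CONSTANT FACTOR OF THE OPTIMUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the transportation problem (TP) of maximizing the expected overlap of surveys that use simple random sampling without replacement (SRSWOR) independently in each stratum, when every design must be preserved in full. Mach, Reiss and Şchiopu-Kratina solved it for two surveys whose strata differ only by births and deaths. We allow arbitrary frames, stratifications and sample sizes, and we judge a method by its expected turnover, the expected number of units in exactly one of two samples.

For two surveys, we give a construction that contains their solution and whose expected turnover is at most 3 times the minimum. It takes polynomial time if each stratum meets a bounded number of strata of the other survey. If the graph of these intersections is also planar, the factor improves to 1 + ε for any fixed ε > 0. For any number of surveys, we prove that sequential SRSWOR with permanent random numbers (PRN) keeps every pair within a factor 4 of its own minimum. Without reclassification the factor is 2, and no method has a smaller constant. We also obtain a closed formula for the minimum expected turnover, correct up to a factor 4.

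## 1. INTRODUCTION

This article concerns the coordination of business survey samples when units change strata. A firm may move to another industry or size class, and a redesign may change all the strata at once. We want to retain as many sampled units as possible while respecting each design exactly, including the independence of its strata. The *turnover* of two samples is

$$|s\triangle s'|=|s|+|s'|-2|s\cap s'|.$$

Since sample sizes are fixed, maximizing the expected overlap amounts to minimizing the expected turnover. When $|s|=|s'|$, the turnover is twice the number of first contacts.

Our starting point is Theorem 1 of Mach, Reiss and Şchiopu-Kratina (2005; journal version 2006). For a stratum updated for births and deaths, it shows that the Northwest Corner Rule (NWCR) preserves both designs and maximizes the expected overlap, and that all optimal solutions have the same variance. The authors leave open how to proceed when units are reclassified.

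The overlap problem goes back to Keyfitz (1951), and its treatment as a TP to Raj (1956) and Causey, Cox and Ernst (1985). Ernst (1999) and Matei and Smith (2023) review the field. For changing strata, Kish and Scott (1971) gave retention procedures, and Nedyalkova, Pea and Tillé (2008) compared several methods by simulation. Şchiopu-Kratina, Fillion, Mach and Reiss (2014) maximize a conditional overlap while preserving first-order inclusion probabilities.

The closest result we know is due to Sun and Li (2026). They consider two stratifications of one frame in which all strata have the same size and the same sample size. They bound the optimum by the imbalance that one sample leaves in the strata of the other, a device we also use. For a fixed number of strata whose size tends to infinity, with nondegenerate limiting proportions, their Theorem 5 puts the turnover of sequential SRSWOR within a factor $\sqrt2$ of the minimum. They point out that this is not a finite-sample bound.

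Related work appears under the name of correlated sampling. For samples of one unit, the sharp factor for many distributions is 2 (Broder (1997), Bavarian et al. (2016), Angel and Spinka (2019)). Li and Anantharam (2019) study such factors for general transportation costs. For larger samples of a common size, Anari, Haqi and Ma (2026) and Cesari and Colomboni (2026) together bound the expected turnover by six times the $\ell_1$ distance between the inclusion probabilities. There the method is free to choose the design. Example 1 shows that no bound of this kind holds for prescribed stratified designs.

We prove two theorems, each comparing a method with the true optimum for all population and sample sizes. Theorem 1 extends the NWCR theorem to two arbitrary stratified SRSWOR designs. It gives the exact optimum in a class that includes births and deaths, and a factor 3 in general. Theorem 2 gives a factor 4 for all pairs among any number of such designs, and the sharp factor 2 in the absence of reclassification.

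These results have limits. We do not find the exact optimum for a general reclassification. The construction of Theorem 1 is shown to be efficient only when each stratum is cut into a bounded number of pieces. For many reclassified surveys, we locate the best constant only between 2 and 4.

Section 2 formulates the problem and gives lower bounds. Section 3 treats two surveys and Section 4 any number of surveys. Section 5 compares the guarantees. One analytic lemma is proved in the Appendix.

## 2. THE TRANSPORTATION PROBLEM FOR TWO STRATIFIED SURVEYS

Let $U$ be a finite set containing all frames. The first survey partitions $U$ into *old* strata $A$, with sample sizes $n_A$. The second partitions it into *new* strata $B$, with sample sizes $n'_B$. In each survey, the units outside the frame form an *artificial* stratum with sample size 0. The inclusion probabilities are $\pi_i$ and $\pi'_i$.

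A *solution* is a joint density of $(s,s')$ having the two designs as marginals. We write

(TP) $$W=\min E|s\triangle s'|,$$

where the minimum is over all solutions.

A *cell* is a nonempty intersection $e=A\cap B$. Its counts $X_e=|s\cap e|$ and $Y_e=|s'\cap e|$ are hypergeometric, and the vectors $X$ and $Y$ are the *configurations* of the samples. With $c=|e|$, $N=|A|$ and $p=n_A/N$, the variance of $X_e$ is

$$V(X_e)=cp(1-p)\frac{N-c}{N-1},$$

read as 0 if $N=1$. The formula for $Y_e$ is analogous. Distinct cells of one stratum lie in distinct strata of the other survey, so we have:

(I) The counts $Y_e$, $e\subset A$, are independent for each $A$, and the counts $X_e$, $e\subset B$, are independent for each $B$.

For two laws $\mu,\nu$ of count vectors indexed by the same cells, let $d(\mu,\nu)$ be the least expected $\ell_1$ distance among joint laws with these marginals. For a set $F$ of cells, let $P_F$ and $Q_F$ be the laws of $(X_e)_{e\in F}$ and $(Y_e)_{e\in F}$, and put $w(F)=d(P_F,Q_F)$. The following facts are standard.

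**Lemma 1:** (a) The function $d$ satisfies the triangle inequality.

(b) If the coordinates are partitioned into blocks $F_j$, then $d(\mu,\nu)\ge\sum_j d(\mu_{F_j},\nu_{F_j})$. Equality holds if the blocks are independent under both laws.

**Proof:** For (a), join two optimal couplings by making the outer vectors conditionally independent given the middle one. For (b), every coupling restricts to a coupling on each block. When the blocks are independent, the product of the optimal block couplings is admissible. ■

**Definition 1:** A cell is *active* if neither $X_e$ nor $Y_e$ is constant. The set of active cells is denoted by $\mathcal E$. ■

For an inactive cell, $E|X_e-Y_e|$ is the same in all solutions. Let $W_0$ be the sum of these terms.

**Proposition 1:** (a) Let $X,Y$ be jointly distributed configurations with the prescribed marginals. Order each cell uniformly at random, independently of everything else, and let $s$ and $s'$ take its first $X_e$ and first $Y_e$ units. This gives a solution with $|s\triangle s'|=\sum_e|X_e-Y_e|$.

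(b) $W=W_0+w(\mathcal E)$.

**Proof:** (a) Given $(X,Y)$, the sample $s$ is uniform among the samples with configuration $X$, as its design requires. The same holds for $s'$. The samples are nested in each cell, which gives the turnover.

(b) Every pair of samples satisfies $|s\triangle s'|\ge\sum_e|X_e-Y_e|$. Conversely, couple the active counts optimally, complete each configuration from its conditional law given its own active counts, and apply (a). ■

Let $\gamma(v)=\min\{v,\sqrt v\}$ for $v\ge0$. This function is increasing, concave and subadditive. Define

$$L=\sum_{i\in U}|\pi_i-\pi'_i|,\qquad \Gamma=\sum_A\gamma\Big(\sum_{e\subset A}V(Y_e)\Big),\qquad \Gamma'=\sum_B\gamma\Big(\sum_{e\subset B}V(X_e)\Big).$$

**Proposition 2:** $W\ge\max\{L,\ \tfrac23\Gamma,\ \tfrac23\Gamma'\}$.

**Proof:** The classical bound $\Pr(i\in s\triangle s')\ge|\pi_i-\pi'_i|$ gives $W\ge L$. Next, as in Theorem 4 of Sun and Li (2026), we use

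$$|s\triangle s'|\ge\sum_A\big|\,|s'\cap A|-n_A\big|.$$

By (I), $|s'\cap A|$ is a sum of independent hypergeometric variables, with variance $\sum_{e\subset A}V(Y_e)$. Lemma A.1 now gives $W\ge\frac23\Gamma$. The last bound is symmetric. ■

**Example 1:** Take old strata $\{1,2\},\{3,4\}$ and new strata $\{1,3\},\{2,4\}$, with one unit selected per stratum. All inclusion probabilities equal $1/2$, so $L=0$. Applying the NWCR in every cell would require $s=s'$. However, the old samples $\{1,3\}$ and $\{2,4\}$ are impossible under the new design, so $W\ge1$. Replacing them by $\{1,2\}$ and $\{3,4\}$ and retaining the other two samples shows that $W=1$. Here $\Gamma=\Gamma'=1$. ■

## 3. MAXIMIZING THE EXPECTED OVERLAP OF TWO SURVEYS

### 3.1 Notation and Definitions

The *reclassification graph* is the bipartite graph whose vertices are the old and new strata and whose edges are the active cells. For a stratum $S$ of either survey, let $F_S$ be its set of active cells and put $w_S=w(F_S)$. Lemma 1(b) and Proposition 1(b) give

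$$\sum_A w_A\le W,\qquad \sum_B w_B\le W.\tag{1}$$

A *grouping* is a partition of $\mathcal E$ into groups $G$. It *splits* $S$ if $F_S$ meets more than one group. Let

$$P^*=\bigotimes_G P_G,\qquad Q^*=\bigotimes_G Q_G$$

be the laws obtained by making the groups independent. Since $P_G=\bigotimes_A P_{G\cap F_A}$, the law $P^*$ is also a product over the old strata. Likewise, $Q^*$ is a product over the new strata.

### 3.2 Simultaneous Selection for Two Surveys

**Construction of a joint density.** Fix a grouping. We pass from $P_{\mathcal E}$ to $Q_{\mathcal E}$ through $P^*$ and $Q^*$.

1. Draw the active counts of $X$. Independently in each old stratum $A$, draw $X^*$ given $X$ from an optimal coupling of $P_{F_A}$ and $P^*_{F_A}$.
2. Independently in each group $G$, draw $Y^*$ given $X^*$ from an optimal coupling of $P_G$ and $Q_G$. Use the NWCR if $G$ is a single cell.
3. Independently in each new stratum $B$, draw the active counts of $Y$ given $Y^*$ from an optimal coupling of $Q^*_{F_B}$ and $Q_{F_B}$.
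4. Complete both configurations and select the units as in Proposition 1.

Steps 1 and 3 change nothing in a stratum that is not split. For a single cell, with counts listed in decreasing order, Proposition 1 of Mach et al. (2005) states that the NWCR gives

$$\Pr(X^*_e\ge j,\ Y^*_e\ge k)=\min\{\Pr(X_e\ge j),\Pr(Y_e\ge k)\}.\tag{2}$$

It therefore maximizes $E\min\{X^*_e,Y^*_e\}$ and is an optimal coupling.

**Theorem 1:** Consider any two stratified SRSWOR designs and any grouping.

(a) The construction preserves both designs.

(b) Its expected turnover satisfies

$$E|s\triangle s'|\le W+2\sum_{S\text{ split}}w_S.$$

In particular, it is at most $3W$ when the groups are the nonempty sets $F_A$.

(c) If no stratum contains two active cells, the construction with single-cell groups maximizes the expected overlap. In this case, the overlap in any given cell has the same distribution under all optimal solutions.

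**Proof:** (a) Both $P_{\mathcal E}$ and $P^*$ are products over the old strata, so $X^*$ has law $P^*$. Both $P^*$ and $Q^*$ are products over the groups, so $Y^*$ has law $Q^*$. Both $Q^*$ and $Q_{\mathcal E}$ are products over the new strata, so Step 3 produces the law $Q_{\mathcal E}$. Now apply Proposition 1.

(b) The expected $\ell_1$ distance covered in Step 2 is $\sum_G w(G)\le w(\mathcal E)$.

Consider Step 1 in a split old stratum $A$. The blocks $G\cap F_A$ are independent under $P^*$ by definition. They are also independent under $Q_{F_A}$, by (I). Using the equality in Lemma 1(b) and then the inequality, we obtain

$$d(Q_{F_A},P^*_{F_A})=\sum_G w(G\cap F_A)\le w_A.$$

Consequently,

$$d(P_{F_A},P^*_{F_A})\le d(P_{F_A},Q_{F_A})+d(Q_{F_A},P^*_{F_A})\le 2w_A.$$

Symmetrically, Step 3 costs at most $2w_B$ in a split new stratum $B$. Adding the three steps and the contribution $W_0$ of the inactive cells proves the bound. If the groups are the sets $F_A$, only new strata can be split, and (1) gives $3W$.

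(c) For every solution, cell $e$ and $j\ge1$,

$$\Pr(|s\cap s'\cap e|\ge j)\le\min\{\Pr(X_e\ge j),\Pr(Y_e\ge j)\}.\tag{3}$$

No stratum is split, so (2) shows that the construction attains equality in each active cell. It also attains equality in each inactive cell, where one count is constant. Summing over $e$ and $j$ proves optimality. Any other optimal solution must attain equality in every instance of (3), and this determines the distributions. ■

For a stratum updated for births and deaths, the births have $X_e=0$ and the deaths have $Y_e=0$. Only the common units can form an active cell. Parts (a) and (c) therefore contain all three parts of Theorem 1 of Mach et al. (2005).

**Remark 1:** Comparing a law with the product of its own marginals through a nearby product law is a familiar step in independence testing (Batu et al. (2001)). Here the other survey supplies that product law, by (I). ■

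### 3.3 Applications

**Selection Algorithm 1 (Updating an existing sample):** Read $X$ from the old sample, perform the conditional draws of Steps 1–3, and complete $Y$. In each cell, randomly deselect $X_e-Y_e$ units if $X_e>Y_e$, and randomly add $Y_e-X_e$ units otherwise. This produces the joint density of Theorem 1. ■

**Corollary 1:** Fix $\Delta$, and suppose that each stratum contains at most $\Delta$ active cells.

(a) A solution with expected turnover at most $3W$ can be computed in time polynomial in $|U|$.

(b) If the reclassification graph is planar, the same holds with $(1+\varepsilon)W$ for every fixed $\varepsilon>0$.

The degree of the polynomial depends on $\Delta$ and $\varepsilon$. The number of strata and the sample sizes are unrestricted.

**Proof:** A TP on $k$ cells has at most $(|U|+1)^{2k}$ variables, and its marginals are rational numbers of polynomial length. For bounded $k$, linear programming solves it in polynomial time. Grouping by old strata gives (a).

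For (b), we use the decomposition theorem of Klein, Plotkin and Rao (1993). It provides an absolute constant $K$ with the following property. Given a planar graph with nonnegative edge weights and an integer $\ell\ge1$, one can delete, in polynomial time, edges carrying at most a fraction $K/\ell$ of the weight so that any two vertices in the same remaining component are at most $K\ell$ edges apart in the original graph.

Give the edge $A\cap B$ the weight $w_A+w_B$. By (1), the total weight is at most $2\Delta W$. Take as groups the edge sets of the remaining components and the individual deleted edges. Each split stratum is an endpoint of a deleted edge, so

$$\sum_{S\text{ split}}w_S\le 2K\Delta W/\ell.$$

Choose $\ell=\lceil4K\Delta/\varepsilon\rceil$ and apply Theorem 1(b). The bounds on degree and distance bound the size of every group in terms of $\Delta$ and $\varepsilon$. ■

**Application 1 (Moving size boundaries):** Suppose both surveys divide the same ordered frame into intervals. Only the two end cells of an interval can be active, and the graph is a union of paths. Number the strata along each path and cut the paths at every $\ell$-th stratum. By (1), one of the $\ell$ possible offsets gives $\sum_{S\text{ split}}w_S\le2W/\ell$. Thus groups of at most $\ell$ cells give expected turnover at most $(1+4/\ell)W$. ■

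## 4. MAXIMIZING THE EXPECTED OVERLAPS OF SEVERAL SURVEYS

### 4.1 Simultaneous Selection for Any Number of Surveys

We now use *sequential SRSWOR* (see Ohlsson (1995)). Each unit $i$ receives an independent uniform PRN $u_i$ on $[0,1]$. In each of its strata, every survey selects the required number of units with the smallest PRNs. Any two samples are nested in each of their cells, so their turnover is $\sum_e|X_e-Y_e|$.

The main step is to divide the cost of a cell between its two strata in a way that matches Proposition 2.

**Lemma 2:** Let $e=A\cap B$, $c=|e|$, $N=|A|$ and $M=|B|$. Let the sample sizes in $A$ and $B$ be $n=Np$ and $m=Mq$. Under sequential SRSWOR,

$$E|X_e-Y_e|\le c|p-q|+\frac cN\,\gamma\Big(\frac Nc V(Y_e)\Big)+\frac cM\,\gamma\Big(\frac Mc V(X_e)\Big).$$

**Proof:** If $p$ or $q$ is 0 or 1, then $X_e-Y_e$ never changes sign and the left side equals $c|p-q|$. Assume therefore that $0<n<N$ and $0<m<M$. The statement is symmetric in the two surveys, so we may also assume $N\le M$. Put $a=N-c$, $b=M-c$, and

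$$x=\frac NcV(Y_e)=\frac{Nq(1-q)b}{M-1},\qquad y=\frac McV(X_e)=\frac{Mp(1-p)a}{N-1}.$$

*Step 1: Extending the second selection to all of $A$.* Choose $I$ uniformly in $e$, independently of the PRNs, and let $\theta$ be the $m$-th smallest PRN in $B\setminus\{I\}$. Define

$$T=(s'\cap e)\cup\{j\in A\setminus e:u_j<\theta\},\qquad Z=|T|-n.$$

Write $u_{(1)}<\dots<u_{(M)}$ for the ordered PRNs of $B$. Almost surely, one of two cases occurs:

(i) $I\notin s'$. Then $\theta=u_{(m)}$ and $T=\{j\in A:u_j\le\theta\}$.

(ii) $I\in s'$. Then $\theta=u_{(m+1)}$ and $T=\{j\in A:u_j<\theta\}$.

Thus $T$ and $s\cap A$ are both initial segments of $A$ in PRN order, and their symmetric difference has $|Z|$ units.

Every unit $j\in A$ is equally likely to lie in this symmetric difference. Indeed, $j\in s$ exactly when fewer than $n$ units of $A\setminus\{j\}$ precede it. Also, $j\in T$ exactly when fewer than $m$ units of a second set precede it. That set is $B\setminus\{j\}$ if $j\in e$, and $B\setminus\{I\}$ otherwise. In both cases, given $I$, the two comparison sets exclude $j$, have sizes $N-1$ and $M-1$, and share $c-1$ units. The claim follows from the exchangeability of the PRNs. This description also gives $\Pr(j\in T)=q$. Hence

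$$E|X_e-Y_e|=\frac cN E|Z|,\qquad EZ=N(q-p).\tag{4}$$

*Step 2: The variance of $Z$.* The variable $\theta$ has the Beta$(m,M-m)$ distribution, so

$$V(\theta)=\frac{q(1-q)}{M+1},\qquad E[\theta(1-\theta)]=\frac{Mq(1-q)}{M+1}.$$

The ordered PRNs of $B$ are independent of $I$ and of the ranking of the units of $B$, and $Eu_{(k)}=k/(M+1)$. Cases (i) and (ii) therefore give

$$E(\theta\mid Y_e)=\frac{m+Y_e/c}{M+1},\qquad \operatorname{Cov}(Y_e,\theta)=\frac{V(Y_e)}{c(M+1)}.$$

Given $I$ and the PRNs of $B$, the count $|T|-Y_e$ is binomial with parameters $a$ and $\theta$. It follows that

$$\begin{aligned}V(Z)&=V(Y_e+a\theta)+aE[\theta(1-\theta)]\\&=q(1-q)\left[\frac{cb}{M-1}+\frac{2ab}{(M-1)(M+1)}+\frac{a(a+M)}{M+1}\right].\end{aligned}$$

Since $a+M=b+N$, this simplifies to

$$V(Z)=x+\frac{Nq(1-q)a}{M+1}.\tag{5}$$

*Step 3: From the variance to the absolute value.* Put $\lambda=N/M\le1$, $\delta=N|q-p|$ and $r=x+\lambda^2y$. We have

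$$\lambda^2y=\frac aM\cdot\frac{n(N-n)}{N-1}\ge\frac aM\max\{1,Np(1-p)\}.$$

In particular, $a/M\le\min\{1,r\}$. Using $q(1-q)\le p(1-p)+|q-p|$ in (5), we find $V(Z)\le r+\delta a/M$, and so

$$EZ^2\le\delta^2+r+\delta\min\{1,r\}.$$

There are three cases.

(i) If $r\ge1$, then $EZ^2\le(\delta+\sqrt r)^2$.

(ii) If $r<1\le\delta+r$, then $EZ^2\le r+\delta(\delta+r)\le(\delta+r)^2$.

(iii) If $\delta+r<1$, then $EZ^2\le r+\delta(\delta+r)\le\delta+r$.

In the first two cases we use $E|Z|\le(EZ^2)^{1/2}$. In the third we use $E|Z|\le EZ^2$, which holds because $Z$ is an integer. In all cases,

$$E|Z|\le\delta+\gamma(r)\le\delta+\gamma(x)+\gamma(\lambda^2y)\le\delta+\gamma(x)+\lambda\gamma(y).$$

Substitution in (4) completes the proof. ■

We say that two surveys involve *no reclassification* if, apart from the artificial strata, each stratum of either survey meets at most one stratum of the other. Births, deaths and changes of sample size remain arbitrary.

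**Theorem 2:** Let any finite number of stratified SRSWOR samples be selected by sequential SRSWOR from the same PRNs. The frames, stratifications and sample sizes are arbitrary.

(a) Every design is preserved.

(b) Every pair of surveys satisfies

$$E|s\triangle s'|\le L+\Gamma+\Gamma'\le4W,$$

where $L,\Gamma,\Gamma'$ and the minimum $W$ refer to that pair alone.

(c) Every pair with no reclassification satisfies $E|s\triangle s'|\le2W$.

(d) No method of joint selection can guarantee a constant smaller than 2. More precisely, for all integers $1\le n<N$ there are $N+1$ unstratified surveys, each selecting $n$ of $N$ units, such that every joint density with these marginals has a pair with

$$E|s\triangle s'|\ge\Big(2-\frac{n+1}{N+1}\Big)W>0.$$

**Proof:** (a) This is well known: the PRNs induce independent uniform orderings on disjoint strata.

(b) Sum Lemma 2 over the cells. The first terms add up to $L$. Within an old stratum $A$, the weights $|e|/|A|$ add up to 1, so concavity gives

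$$\sum_{e\subset A}\frac{|e|}{|A|}\,\gamma\Big(\frac{|A|}{|e|}V(Y_e)\Big)\le\gamma\Big(\sum_{e\subset A}V(Y_e)\Big).$$

The second terms thus add up to at most $\Gamma$. Likewise, the third terms add up to at most $\Gamma'$. By Proposition 2,

$$L+\Gamma+\Gamma'\le W+\tfrac32W+\tfrac32W=4W.$$

(c) A cell in an artificial stratum has $p=0$ or $q=0$, and contributes exactly its share of $L$. For any other cell $e=A\cap B$, the sets $A\setminus e$ and $B\setminus e$ consist of deaths and births, respectively. In the notation of Lemma 2,

$$V(X_e)=V(|s\cap(A\setminus e)|)\le ap,\qquad V(Y_e)\le bq.$$

Since $\gamma(v)\le v$, the lemma gives $E|X_e-Y_e|\le c|p-q|+ap+bq$. The extra terms $ap$ and $bq$ are the contributions of these deaths and births to $L$, and each occurs for only one cell. The total is at most $2L\le2W$.

(d) We use the family of frames that Bavarian et al. (2016) and Angel and Spinka (2019) use for $n=1$. Let $|U|=N+1$, and give survey $j$ the frame $U\setminus\{j\}$. For surveys $j$ and $k$ we have $L=2n/N$. Replacing $k$ by $j$ whenever $k$ is selected attains this bound, so $W=2n/N$.

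For any outcome of a joint selection, let $h_i$ be the number of samples containing $i$. Then $0\le h_i\le N$, $\sum_i h_i=nN+n$, and

$$\sum_{j<k}|s_j\triangle s_k|=\sum_i h_i(N+1-h_i).$$

The right side is concave, so its minimum over the polytope defined by these constraints is attained at a vertex. At a vertex, at most one coordinate lies strictly between 0 and $N$. Hence $n$ coordinates equal $N$, one equals $n$, and the rest are 0. The sum is therefore always at least $n(2N+1-n)$.

Take expectations and average over the $N(N+1)/2$ pairs. Some pair has expected turnover at least

$$\frac{2n}{N}\cdot\frac{2N+1-n}{N+1}=\Big(2-\frac{n+1}{N+1}\Big)W.\quad■$$

### 4.2 Applications

**Selection Algorithm 2 (Starting without PRNs):** Suppose $s$ has already been drawn. In each old stratum $A$, generate $|A|$ independent uniform numbers. Assign the $n_A$ smallest in random order to the sampled units, and the others in random order to the remaining units. Use these numbers for all later surveys. They have the conditional law of PRNs given $s$, so Theorem 2 applies. Retrospective assignment of PRNs is an established technique (see Ernst (2001)). ■

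**Application 2 (The cost of a redesign):** By Theorem 2(b), any two stratified SRSWOR designs satisfy

$$\tfrac14(L+\Gamma+\Gamma')\le W\le L+\Gamma+\Gamma'.$$

These bounds require only one pass through the table of cell sizes. The term $L$ measures the change in inclusion probabilities, while $\Gamma$ and $\Gamma'$ measure the cost of restoring the fixed stratum sample sizes. ■

**Remark 2 (Minimizing the overlap):** The complement $U\setminus s'$ is also a stratified SRSWOR sample, with the same cell variances. Let the second survey take the largest PRNs, and apply Theorem 2(b) to $s$ and $U\setminus s'$. Since $|s\triangle(U\setminus s')|=|U|-|s|-|s'|+2|s\cap s'|$, we obtain

$$E|s\cap s'|\le\sum_i\max\{0,\pi_i+\pi'_i-1\}+\tfrac12(\Gamma+\Gamma').$$

The first term is a lower bound for every solution, so this is an additive guarantee for the minimum overlap of two surveys. ■

## 5. COMPARISON WITH OTHER METHODS

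Table 1 lists proved bounds on the ratio of expected turnover to its minimum. All the methods listed preserve the entire designs.

**Table 1. Guarantees for positive coordination**

| Result | Surveys | Assumptions | Ratio |
|---|---|---|---|
| Mach et al. (2005) | two | no reclassification | 1 |
| Sun and Li (2026) | two | fixed number of equal strata, equal sample sizes | $\sqrt2$, in the limit |
| Theorem 1(c) | two | at most one active cell per stratum | 1 |
| Corollary 1(b) | two | planar graph of bounded degree | $1+\varepsilon$ |
| Theorem 1(b) | two | none (bounded degree for polynomial time) | 3 |
| Theorem 2(c), (d) | any number | no reclassification | 2, best possible |
| Theorem 2(b) | any number | none | 4 |

In its limiting regime, the constant of Sun and Li is smaller than ours. Theorem 2(d) shows that it cannot hold in general. It also shows that, with three surveys, a joint density that is optimal for every pair need not exist: $n=1$ and $N=2$ force a ratio of at least $4/3$.

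**Example 2:** On the basis of a simulation, Mach et al. (2005) suggested that sequential SRSWOR might share the optimality of the NWCR. Their example has three common units, three deaths and two births, with sample sizes 3 and 4. The NWCR gives an expected overlap of $3/2$ and retains every selected common unit.

Sequential SRSWOR loses one such unit exactly when the common counts are 3 and 2. This happens when the deaths occupy the last three of the eight positions in PRN order and a common unit occupies the fifth. The probability is $\binom83^{-1}\cdot\frac35=\frac3{280}$, so the expected overlap is $\frac32-\frac3{280}\approx1.489$. Their simulated value of 1.49 thus reflects a real loss. Theorem 2 bounds this loss for all stratified SRSWOR designs. ■

## APPENDIX

**Lemma A.1:** If $H$ is a sum of independent hypergeometric variables and $V(H)=v$, then $E|H-k|\ge\frac23\gamma(v)$ for every integer $k$.

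**Proof:** Every hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov (1982)). The same is then true of $H$, say with parameters $p_j$. Hence

$$|E\exp(\mathrm itH)|=\prod_j\big[1-2p_j(1-p_j)(1-\cos t)\big]^{1/2}\le\exp\{-v(1-\cos t)\}.$$

For an integer $z$, Fejér's integral gives

$$|z|=\frac1\pi\int_0^\pi\frac{1-\cos zt}{1-\cos t}\,dt.$$

Taking $z=H-k$ and expectations, we obtain

$$E|H-k|\ge g(v):=\frac1\pi\int_0^\pi\frac{1-\exp\{-v(1-\cos t)\}}{1-\cos t}\,dt.$$

Integrate by parts, using the antiderivative $-\cot(t/2)$ of $1/(1-\cos t)$. The boundary terms vanish, and

$$g(v)=\frac v\pi\int_0^\pi(1+\cos t)\exp\{-v(1-\cos t)\}\,dt.\tag{6}$$

Thus $g(v)/v$ is decreasing. From the definition of $g$,

$$g'(v)=\frac1\pi\int_0^\pi\exp\{-v(1-\cos t)\}\,dt.$$

Comparison with (6) gives $g(v)\le2vg'(v)$, so $g(v)/\sqrt v$ is nondecreasing. Using the first property for $v\le1$ and the second for $v\ge1$, we get $g(v)\ge g(1)\gamma(v)$.

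Finally, expand $(1+z)\exp z=\sum_{j\ge0}(j+1)z^j/j!$ at $z=\cos t$ in (6). Odd powers integrate to zero, and even powers contribute positively. Keeping $j=0,2,4$ gives

$$g(1)\ge\exp(-1)\Big(1+\frac34+\frac5{64}\Big)>0.672>\frac23.\quad■$$
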